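# A Short Proof of Safety and Tightness for Linear Estimators in Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear overestimator can become invalid when its coefficients are rounded. Borradaile and Van Hentenryck gave two classes of safe replacements over a bounded box. They showed that optimal univariate class-1 estimators combine into an optimal multivariate class-1 estimator, and that a class-2 estimator, when it exists, is at least as tight as its class-1 counterpart. This paper derives these results, in every dimension, from one identity: in midpoint-radius form, a class-1 estimator is the triangle inequality applied at a corner of the box. As in the original proofs, safety accounts for all rounding, while tightness is compared before the intercepts are rounded. An example shows that the optimality result needs this convention.

## 1 Introduction

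Rigorous branch and bound methods replace nonlinear terms by linear bounds, which must remain valid when stored in floating point. Rounding every coefficient upward does not achieve this, because a larger slope lowers a line at negative arguments. The intercept has to compensate, and it should do so by as little as possible.

Michel, Lebbah, and Rueher [6] gave such corrections for quadratic terms. Borradaile and Van Hentenryck [2] extended them to arbitrary functions (class 1) and added a second construction for estimators that touch the function at a corner of the box (class 2). Their main result is the safety and tightness of the multivariate estimators. It is stated as Theorems 7–11 of [2], and Theorems 1–4 and 6 are its univariate versions.

The safety proofs in [2] are short, and most of the work concerns tightness. The optimality proof partitions the variables into four types, expands a multiple integral, and examines four ways of changing a type. Separate arguments treat the minimality of the intercept and the comparison of the two classes. We know of no other proof of these tightness results.

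This paper makes two contributions:

1. It proves the main result of [2] from one identity, with no partition into types and no exchange argument. The identity also gives the exact difference in error between any two class-1 estimators with unrounded intercepts.
2. It determines what happens when the intercepts are rounded. The optimal choice of directions can then lose its optimality, but only by an amount bounded by its own rounding error.

The ingredients are known. Proving safety by measuring each variable from one of its bounds is done in [2], and it is the technique behind the safe cuts of Cook et al. [3] and of Eifler and Gleixner [4, Lemma 1 and Corollary 2]. The midpoint-radius description of uncertain coefficients goes back to Oettli and Prager [7], and Hladík and Horáček [5] use it to build polyhedral relaxations. Araya, Trombettoni, and Neveu [1], who credit Neumaier and Lin and Stadtherr, exploit the fact that an interval Taylor form gives linear bounds when it is expanded at a corner. To our recollection, they also note that the volume under such a bound does not depend on the corner, and the last step of our proof uses this symmetry. What we add is the normal form of Section 3 and the deduction of all the tightness statements from it. The proofs use no cited result.

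Section 2 defines the estimators. Section 3 gives the identity in one variable, and Section 4 proves the main theorem. Section 5 discusses rounded intercepts, and Appendix A recovers the secondary comparisons of [2]. We do not revisit the experiments of [2] or its application to interval linear programs (Theorems 12 and 13).

## 2 Definitions and Problem Statement

Let $X=\prod_{i=1}^n[\underline{x}_i,\overline{x}_i]$ be a bounded box of volume $V$, let $g:X\to\mathbb{R}$, and let $\mathcal F$ be the set of floating-point numbers. We treat overestimators only, since underestimators are obtained by negating $g$.

**Definition 1 (Safe Linear Overestimators).** *An affine function $L$ is a* linear overestimator *of $g$ if $L\ge g$ on $X$. It is* safe *if, in addition, all its coefficients lie in $\mathcal F$.*

**Definition 2 (Error and Tightness).** *The* error *of a linear overestimator $L$ is $E(L)=\int_X(L-g)$. Of two overestimators, the one with the smaller error is* tighter.

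Whenever errors appear, $g$ is assumed integrable.

**Notations.** We fix a linear overestimator $m\cdot x+b$ with real coefficients. For an expression $e$, the numbers $\lfloor e\rfloor\le e\le\lceil e\rceil$ are the available bounds in $\mathcal F$. They are finite but need not be adjacent. We write $\mathtt{err}(m_i)=\lceil m_i\rceil-\lfloor m_i\rfloor$ and call a slope vector $\mu$ *admissible* if $\lfloor m_i\rfloor\le\mu_i\le\lceil m_i\rceil$ for all $i$. Absolute values of vectors are taken componentwise.

A *corner* $v$ is a choice of the lower or the upper bound for each variable. We remember which bound was chosen even if the two coincide. A corner determines slopes $a_i$ and corrections $\delta_i$ as follows:

$$
\begin{array}{lll}
v_i=\underline{x}_i: & a_i=\lceil m_i\rceil, & \delta_i=\mathtt{err}(m_i)\max(-v_i,0),\\[2pt]
v_i=\overline{x}_i: & a_i=\lfloor m_i\rfloor, & \delta_i=\mathtt{err}(m_i)\max(v_i,0).
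\end{array}\tag{1}
$$

Choosing a corner is thus the same as choosing a rounding direction for each slope. Splitting each row by the sign of $v_i$ gives the four cases of [2, Theorem 1].

**Definition 3 (Class-1 and Class-2 Estimators [2]).** *The* class-1 estimator *at a corner $v$ is*

$$H_v(x)=a\cdot x+b+\sum_{i=1}^n\delta_i .$$

*The* class-2 estimator *at $v$ exists when $g(v)=m\cdot v+b$, and it is then*

$$G_v(x)=a\cdot x+\big(g(v)-a\cdot v\big).$$

*A* computed version *of either estimator replaces its intercept by an upper bound in $\mathcal F$.*

**The Problem.** We must show that the computed versions are safe, that the class-1 intercept is as small as possible, that class 2 is at least as tight as class 1, and that the best class-1 estimator can be found one variable at a time.

**Tightness.** These claims are understood as they are proved in [2]. First, tightness is compared before the intercepts are rounded. Second, "as small as possible" means smallest among the intercepts that work for every admissible slope: the proof of [2, Theorem 8] replaces each $m_iv_i$ by its largest admissible value. Third, the comparison of the classes allows equality, as it must, since $G_v=H_v$ when $v=0$.

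## 3 Safe Linear Overestimators for Univariate Functions

This section considers one variable and drops its index. Denote the midpoint and the radius of the slope enclosure by

$$c=\tfrac12\big(\lfloor m\rfloor+\lceil m\rceil\big),\qquad r=\tfrac12\,\mathtt{err}(m).$$

These numbers serve only in the analysis and need not lie in $\mathcal F$.

**Theorem 1 (Normal Form of Class-1 Estimators).** *For either bound $v$ and all $x\in[\underline{x},\overline{x}]$,*

$$ax+\delta=cx+r|x-v|+r|v|.$$

*Proof.* Let $s=1$ for the lower bound and $s=-1$ for the upper bound, so that $s(x-v)=|x-v|$. By (1), $a=c+sr$ and $\delta=r(|v|-sv)$. Hence $ax+\delta=cx+rs(x-v)+r|v|$. □

The theorem explains the construction. The largest value of $\mu x$ over admissible $\mu$ is $cx+r|x|$, which need not be affine. A class-1 estimator makes it affine by applying $|x|\le|x-v|+|v|$.

## 4 Safe Linear Overestimators for Multivariate Functions

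### 4.1 Combining Univariate Estimators

We first record the general combination rule [2, Theorem 7], which applies to univariate estimators of any kind. The argument is the original one.

**Theorem 2 (Safety of Combined Estimators).** *For each $i$, let $m_i^*x_i+b_i^*$ be a safe linear overestimator of $m_ix_i+b$ on $[\underline{x}_i,\overline{x}_i]$, and let $\delta_i^*=\lceil b_i^*-b\rceil$. Then $m^*\cdot x+\lceil b+\sum_i\delta_i^*\rceil$ is a safe linear overestimator of $g$ on $X$.*

*Proof.* Sum the inequalities $m_i^*x_i+\delta_i^*\ge m_ix_i$, add $b$, and round the intercept upward. □

### 4.2 Safety and Tightness of Both Classes

**Theorem 3 (Safety and Tightness of Class-1 and Class-2 Estimators).** *Let $m\cdot x+b$ overestimate $g$ on the bounded box $X$, and let $v$ and $w$ be corners.*

1. *Every computed version of $H_v$ is safe. The intercept of $H_v$ is the least $\beta$ such that $a\cdot x+\beta\ge\mu\cdot x+b$ for all $x\in X$ and all admissible $\mu$.*

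2. *If $G_v$ exists, then*
$$m\cdot x+b\le G_v(x)\le H_v(x)\qquad\text{for all }x\in X.$$
*Thus every computed version of $G_v$ is safe, and $E(G_v)\le E(H_v)$. Moreover, $G_v<H_v$ everywhere if some $i$ satisfies $v_i\ne0$ and $\lfloor m_i\rfloor<m_i<\lceil m_i\rceil$.*

3. *The errors of the class-1 estimators satisfy*
$$E(H_v)-E(H_w)=\frac V2\sum_{i=1}^n\mathtt{err}(m_i)\big(|v_i|-|w_i|\big).$$
*Thus choosing an optimal univariate class-1 estimator for each variable gives an optimal multivariate class-1 estimator. A bound of least absolute value is always an optimal choice.*

*Proof.* Let $c$ and $r$ be the vectors of midpoints and radii. Summing Theorem 1 over the variables gives

$$H_v(x)=c\cdot x+b+r\cdot|x-v|+r\cdot|v|\qquad(x\in X).\tag{2}$$

The admissible slopes are the vectors $\mu=c+d$ with $|d_i|\le r_i$ for all $i$. For such a slope,

$$H_v(x)-(\mu\cdot x+b)=\big[\,r\cdot|x-v|-d\cdot(x-v)\,\big]+\big[\,r\cdot|v|-d\cdot v\,\big],\tag{3}$$

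and both brackets are nonnegative, term by term.

*Part 1.* By (3), $H_v\ge\mu\cdot x+b$ on $X$ for every admissible $\mu$. Taking $\mu=m$ gives safety, since the slopes of $H_v$ lie in $\mathcal F$ and rounding only raises its intercept. Both brackets vanish for $x=v$ and $d_i=r_i\operatorname{sign}(v_i)$, so no smaller intercept works for all admissible $\mu$.

*Part 2.* Take $\mu=m$. The function $G_v$ is parallel to $H_v$ and agrees with $m\cdot x+b$ at $v$. Evaluating (3) at $v$ therefore shows that the second bracket is $H_v-G_v$. The first bracket is then $G_v(x)-(m\cdot x+b)$, and both inequalities follow. The second bracket is positive if $v_i\neq0$ and $|d_i|<r_i$ for some $i$.

*Part 3.* The mean of $|x_i-v_i|$ over $[\underline{x}_i,\overline{x}_i]$ is half the length of the interval, whichever bound $v_i$ is. When (2) is integrated over $X$, the only contribution that depends on $v$ is therefore $V\,r\cdot|v|$. This proves the formula. Its case $n=1$ shows that an optimal univariate choice minimizes $r_i|v_i|$, and minimizing each of these terms minimizes their sum. □

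Part 1 gives Theorems 1 and 8 of [2]. Part 2 gives Theorems 2, 6, 10, and 11, with a comparison that holds pointwise and at every corner where $G_v$ exists. Part 3 gives Theorem 9 and the univariate selection rules of Theorems 3 and 4: round the slope up if $|\underline{x}|<|\overline{x}|$ and down if $|\overline{x}|<|\underline{x}|$. These univariate preferences are strict unless $\mathtt{err}(m)=0$, in which case the two estimators coincide.

## 5 Tightness of Computed Estimators

Rounding an intercept upward by $\eta$ adds exactly $\eta V$ to the error. Hence, if $H_w$ is optimal and its intercept is raised by $\eta$, its error exceeds that of any other computed class-1 estimator by at most $\eta V$.

Suppose now that each intercept is *correctly rounded*, that is, replaced by its least upper bound in $\mathcal F$. Part 1 of Theorem 3 then gives the least intercept in $\mathcal F$ that works for all admissible slopes. The inequality $G_v\le H_v$ also persists, because the slopes agree and correct rounding is monotone.

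Exact optimality, however, can fail even with correct rounding. Take IEEE double precision, $\varepsilon=2^{-52}$, $X=[-1,2]$, and

$$g(x)=mx+b=(1+\varepsilon/2)\,x+4,\qquad \lfloor m\rfloor=1,\quad\lceil m\rceil=1+\varepsilon .$$

The two class-1 estimators are

$$H_{-1}(x)=(1+\varepsilon)x+4+\varepsilon,\qquad H_{2}(x)=x+4+2\varepsilon ,$$

and $H_{-1}$ is the tighter one by Theorem 3. The floating-point number following $4$ is $4+4\varepsilon$, so both intercepts round to it. After rounding, the error of the first estimator exceeds that of the second by $\int_{-1}^2\varepsilon x\,dx=3\varepsilon/2$. The use of unrounded intercepts in the proofs of [2, Theorems 3 and 9], and in part 3 above, is therefore necessary.

## 6 Conclusion

Written in terms of the midpoints and radii of the slopes, a class-1 estimator is the triangle inequality at a corner $v$. Its gap above the original hyperplane splits into two nonnegative parts. The first vanishes at $v$, and the second is the constant that class 2 removes. Before the intercept is rounded, the class-1 error depends on the corner only through $r\cdot|v|$. These facts give the main result of Borradaile and Van Hentenryck in all dimensions at once.

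## A Additional Tightness Results

The same identities compare a class-2 estimator with estimators at other corners.

**Theorem 4 (Relative Tightness at Different Corners).** *Let $d=m-c$, where $c$ and $r$ are the midpoints and radii of the slope enclosures. For corners $v$ and $w$ at which the estimators involved exist,*

$$E(G_v)-E(H_w)=V\big(d\cdot v-r\cdot|w|\big),\qquad E(G_v)-E(G_w)=V\,d\cdot(v-w).$$

*Proof.* The proof of Theorem 3 gives $E(H_v)=C+V\,r\cdot|v|$ with $C$ independent of $v$, and $H_v-G_v=r\cdot|v|-d\cdot v$. Hence $E(G_v)=C+V\,d\cdot v$, and both formulas follow by subtraction. □

For $n=1$ and $\underline{x}<\overline{x}$, the second formula shows that $G_{\overline{x}}$ is tighter than $G_{\underline{x}}$ exactly when $d<0$, that is, when $m-\lfloor m\rfloor<\lceil m\rceil-m$. This is [2, Theorem 5].

The first formula gives a precise form to Theorems 14 and 15 of [2], which say that class 2 is "often" tighter than the best class-1 estimator. Fix the box, the slope enclosures, a corner $v$, and an optimal class-1 corner $w$. Consider a random instance in which $G_v$ exists and $d$ has the same distribution as $-d$. This symmetry holds, for example, when the $m_i$ are independent and uniform in their enclosures. Since $r\cdot|w|\ge0$, in every dimension

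$$\Pr\big[E(G_v)\le E(H_w)\big]\ \ge\ \Pr[\,d\cdot v\le0\,]\ \ge\ \tfrac12 .$$
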